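# A SHORT PROOF OF THE FILLING PROPERTIES OF GE'S FUNCTION FOR NONSMOOTH AND CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Ge [1] on the filled function

$$P(x)=\frac{1}{r+F(x)}\exp(-\|x-a\|^2/\rho^2), \tag{0.1}$$

where $a$ is a local minimizer of a locally Lipschitz, coercive function $F$. Let $L$ bound the generalized gradients of $F$ on the search domain, and let $D>0$ be the smallest radius of the S-basin of $a$. If $0<\rho^2/[r+F(a)]\leqslant 2D/L$, then $a$ is a local maximizer of $P$, and within the domain $P$ has no minimizer or saddle point in the basin of $a$ or in a higher basin. The proof applies $e^w>1+w$ once to $1/P$ and differentiates neither $F$ nor $P$. For exact penalty functions with $C^2$ data on a convex domain, it also removes the assumption $D>0$.

Two assertions left incomplete in [1] are then proved for suitable parameters, when $a$ is not a global minimizer, the global minimizers are finite in number, and the domain is convex and large enough. Namely, $P$ has a minimizer or saddle point at which $F<F(a)$, and the part of the basin of $a$ in the domain lies in a hill of $P$.

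## § 1. Introduction

The filled function method leaves a local minimizer $a$ of $F$ by minimizing an auxiliary function such as (0.1). Ge introduced it for smooth functions [2] and extended it in [1] to nonsmooth ones. His aim was to solve the problem

$$\min_x f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\leqslant m'),\qquad c_i(x)\geqslant0\ \ (m'<i\leqslant m), \tag{1.1}$$

with $C^2$ data, through the exact penalty function

$$F(x)=f(x)+\sum_{i\leqslant m'}\mu_i|c_i(x)|+\sum_{i>m'}\mu_i\max[0,-c_i(x)],\qquad \mu_i>0. \tag{1.2}$$

The method rests on Theorems 1 and 4 of [1]. They say that, for a small ratio $\rho^2/[r+F(a)]$, the point $a$ is a maximizer of $P$, and no minimizer or saddle point of $P$ lies in the basin of $a$ or in a higher basin. The proof in [1] treats ascent and descent segments separately. For descent segments it introduces an angle condition and passes from difference quotients to subgradients.

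For smooth $F$ one can instead compute the radial derivative of $P$, as in [2]. Later nonsmooth work, such as [3], carries out computations of this kind for other filled functions with Clarke's calculus. Zhang, Ng, Li and Tian [4] compare the values of a different filled function at two points by a Lipschitz estimate, and their argument is the closest in spirit to the one below.

The simplification here comes from working with $1/P$, which has no poles and is affine in $F$. A single two-point inequality for $1/P$ covers the S-basin, the rest of the basin, the higher basins and both kinds of segments. It needs no chain rule for $P$ and no angle condition, and it restricts the height of $F$ at only one of the two points.

Section 2 contains the whole proof of the main result. Section 3 is not needed for that proof. It treats the choice of parameters and supplies the two assertions left incomplete in [1]. Section 4 is a short conclusion.

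## § 2. The Filled Function of a Nonsmooth Function

Throughout, $F:R^n\to R$ is locally Lipschitz, $F(x)\to+\infty$ as $\|x\|\to\infty$, and $a$ is a local minimizer of $F$ interior to a closed bounded domain $\Omega$. The number $L>0$ bounds the norms of the generalized gradients of $F$ on $\Omega$. We use this bound as a Lipschitz constant on segments in $\Omega$. For $\rho>0$ put

$$u(x)=\|x-a\|^2,\qquad Q(x)=[r+F(x)]\,e^{u(x)/\rho^2}. \tag{2.1}$$

Thus $P=1/Q$ wherever $Q\neq0$.

**Definition 1** [1]. *The S-basin (respectively, the basin) of a local minimizer consists of that point and all points reached from it by a segment (respectively, a polygonal line) along which $F$ strictly increases. A basin is higher or lower according as the value at its minimizer is greater or less than $F(a)$. The S-hill and the hill of $P$ are the S-basin and the basin of $-P$.*

Let $B$ be the basin of $a$. Clearly $F>F(a)$ on $B\setminus\{a\}$ and on every higher basin. If $F(x)<F(a)$, every basin containing $x$ is lower. It is taken for granted in [1] that each point lies in some basin, and we state our conclusions as inequalities for $F$ so as not to need this.

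Saddle points are not defined in [1]. We use the standard notion of stationarity.

**Definition 2.** *A point $y$ is stationary for a locally Lipschitz function $G$ unless there are $p\in R^n$ and $\varepsilon>0$ such that*

$$G(z+\tau(p-z))\leqslant G(z)-\varepsilon\tau\qquad\text{for }\|z-y\|<\varepsilon,\ 0<\tau\leqslant\varepsilon. \tag{2.2}$$

*A saddle point is a stationary point which is not a local extremum.*

Condition (2.2) says that Clarke's directional derivative $G^\circ(y;p-y)$ is negative, so stationarity means $0\in\partial G(y)$. Local extrema are stationary, and $P$ and $Q$ have the same stationary points where $Q\neq0$ [5, § 2.3].

**Lemma 1.** *Suppose $K\geqslant0$, $u(x)<u(y)$, and*

$$F(x)-F(y)\leqslant K[u(y)-u(x)]. \tag{2.3}$$

*If $r+F(y)$ is positive and at least $K\rho^2$, then*

$$Q(y)-Q(x)>\Big[\frac{r+F(y)}{\rho^2}-K\Big][u(y)-u(x)]\geqslant0. \tag{2.4}$$

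*Proof.* Put $h=r+F(y)$ and $w=[u(y)-u(x)]/\rho^2>0$. By (2.3), $r+F(x)\leqslant h+K\rho^2w$. Hence

$$e^{-u(x)/\rho^2}[Q(y)-Q(x)]\geqslant he^w-h-K\rho^2w>(h-K\rho^2)w\geqslant0 .$$

Since $e^{u(x)/\rho^2}\geqslant1$, (2.4) follows. ∎

Call $K\geqslant0$ *admissible* if (2.3) holds whenever $x\in[a,y]$ and $[x,y]\subset\Omega$. In other words, $F+Ku$ is nondecreasing along rays from $a$ within $\Omega$. The constants of [1] provide such a number.

**Lemma 2.** *If the S-basin of $a$ contains the open ball of radius $D>0$ about $a$, then $K=L/(2D)$ is admissible.*

*Proof.* Let $s=\|x-a\|\leqslant t=\|y-a\|$. Up to distance $D$ the function $F$ increases along the ray, so (2.3) is clear if $t\leqslant D$. Otherwise put $s'=\max(s,D)$. Since $t+s'\geqslant2D$,

$$F(x)-F(y)\leqslant L(t-s')\leqslant\frac{L}{2D}(t^2-s'^2)\leqslant\frac{L}{2D}(t^2-s^2).\qquad∎$$

We can now prove the main result.

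**Theorem 1.** *Suppose $r+F(a)>0$.*

(i) *For every $\rho$, the point $a$ is a strict local maximizer of $P$, and its S-basin lies in the S-hill of $P$ at $a$.*

*Suppose further that $K$ is admissible and*

$$K\rho^2\leqslant r+F(a). \tag{2.5}$$

(ii) *$P$ strictly decreases along every segment in $\Omega$ which starts at $a$ and on which $F\geqslant F(a)$.*

(iii) *Every stationary point $\hat x\neq a$ of $P$ interior to $\Omega$ satisfies*

$$F(\hat x)\leqslant K\rho^2-r\leqslant F(a). \tag{2.6}$$

*Hence no minimizer or saddle point of $P$ interior to $\Omega$ lies in $B$ or in a higher basin.*

(iv) *If $b\neq a$, $[a,b]\subset\Omega$ and $Q(b)\leqslant Q(a)$, then the restriction of $P$ to $[a,b]$ has a local minimizer $\hat x$ strictly between $a$ and $b$ which satisfies (2.6).*

*Proof.* (i) If $x\neq a$ and $F(x)\geqslant F(a)$, then $Q(x)>Q(a)>0$. Along a segment from $a$ on which $F$ increases, both factors of $Q$ are positive and increasing.

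(ii) On such a segment $Q>0$, and Lemma 1 applies to every pair of distinct points.

(iii) Let $y\neq a$ be interior to $\Omega$, with $r+F(y)>K\rho^2$. For $z$ near $y$ and small $\tau>0$, apply Lemma 1 to $z+\tau(a-z)$ and $z$. Their values of $u$ differ by $(2\tau-\tau^2)u(z)\geqslant\tau u(z)$, so

$$Q(z+\tau(a-z))\leqslant Q(z)-\tau\Big[\frac{r+F(z)}{\rho^2}-K\Big]u(z).$$

The coefficient of $-\tau$ is continuous in $z$ and positive at $y$. Thus (2.2) holds for $Q$ with $p=a$, and $y$ is not stationary.

(iv) By (i), the maximum of $Q$ on $[a,b]$ exceeds $Q(a)$. It is therefore positive and is attained at a point $\hat x$ strictly between $a$ and $b$. This point is a local minimizer of $P$ on the segment. If $r+F(\hat x)>K\rho^2$, Lemma 1 gives $Q(y)>Q(\hat x)$ for $y$ just beyond $\hat x$, a contradiction. ∎

Part (i) is Theorem 1 of [1]. Theorem 4 of [1] assumes $\rho^2/[r+F(a)]\leqslant2Dc_1/L$, where $D$ is the smallest radius of the S-basin and $c_1\in(0,1]$ is an angle constant. By Lemma 2 this implies (2.5), so (iii) contains that theorem, with the best value $c_1=1$. Boundary points of $\Omega$ are covered too. Indeed, $\partial F$ is upper semicontinuous, so the bound $L+\varepsilon$ holds on a neighborhood of $\Omega$. The first inequality in (2.6), whose proof does not use (2.5), can be applied there, and then $\varepsilon\to0$.

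Part (iv) is the existence statement that [1] draws from its Theorem 5, namely a minimizer in the radial direction. Whenever $F(b)<F(a)$ and $[a,b]\subset\Omega$, its hypotheses are met by taking $r=-F(b)$ and $K\rho^2<F(a)-F(b)$. Then $F(\hat x)<F(a)$.

Theorems 2 and 3 of [1], which concern nonradial segments, were not needed above. They follow from the same lemma.

**Theorem 2.** *Suppose $x_1\neq x_2$ and $(x_2-x_1)^T(x_1-a)\geqslant\gamma\|x_2-x_1\|$ with $\gamma\geqslant0$. Then $P$ strictly decreases from $x_1$ to $x_2$ in either of the following cases:*

(i) *$r+F(x_1)>0$ and $F$ increases from $x_1$ to $x_2$;*

(ii) *$\gamma>0$, $[x_1,x_2]\subset\Omega$, and $r+F\geqslant L\rho^2/(2\gamma)$ on $[x_1,x_2]$.*

*Proof.* If $x$ precedes $y$ on the segment, then $u(y)-u(x)=(y-x)^T(x+y-2a)>2\gamma\|y-x\|$. Apply Lemma 1 with $K=0$ in case (i) and with $K=L/(2\gamma)$ in case (ii). ∎

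Case (i) is Theorem 2 of [1]. Case (ii) with $\gamma=Dc_1$ gives Theorem 3 of [1], in which $\|x_1-a\|\geqslant D$ is understood (see (2.43) there).

## § 3. The Choice of Parameters and Practical Consideration

We first return to the constrained problem. For the penalty function, an admissible $K$ can be found without any knowledge of the basin.

**Theorem 3.** *If $F$ is given by (1.2) with $C^2$ data and $\Omega$ is convex, then*

$$K=\frac12\max_{x\in\Omega}\Big(\|\nabla^2f(x)\|+\sum_{i=1}^m\mu_i\|\nabla^2c_i(x)\|\Big) \tag{3.1}$$

*is admissible at every local minimizer $a$ interior to $\Omega$.*

*Proof.* $F$ is the maximum of finitely many functions $f+\sum\sigma_i\mu_ic_i$ with $|\sigma_i|\leqslant1$. Each becomes convex on $\Omega$ when $Ku$ is added. Hence $F+Ku$ is convex. It has a local minimum at $a$, so it is nondecreasing along rays from $a$. ∎

The convexity used here is the familiar property of lower-$C^2$ functions [6, Chapter 10]. It matters because $D$ can vanish at an isolated minimizer, contrary to Lemma 3 of [1]. To see this, minimize $\xi^2$ subject to $\eta=\xi^2$, so that $F(\xi,\eta)=\xi^2+\mu|\eta-\xi^2|$. The origin is the only minimizer, but

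$$F(s\xi,s\xi^2)=\xi^2[s^2+\mu(s-s^2)],\qquad 0\leqslant s\leqslant1,$$

decreases near $s=1$ when $\mu>2$ and $\xi\neq0$. The S-basin therefore contains no ball, and the ratio condition of [1] cannot be met. Theorem 1 still applies, with $K=1+\mu$.

The definition of a filled function in [1] asks for two more properties, for some choice of parameters. There should be a true minimizer or saddle point in a lower basin, and the whole basin $B$ should lie in a hill. The arguments of [1] give only a radial minimizer, and they control only segments leading away from $a$.

The first property follows from the mountain pass principle applied to $Q$. The principle is classical [7], and its Lipschitz form is due to Chang [8]. We include a direct proof by components of sublevel sets, a standard point of view (see [9]).

**Theorem 4.** *Suppose $r+F(a)>0$, $b\neq a$ and $Q(b)\leqslant Q(a)$. Then $P$ has a minimizer or saddle point $\hat x\in R^n$ with $Q(a)<Q(\hat x)\leqslant\max_{[a,b]}Q$.*

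*Proof.* Let $c$ be the infimum, over paths from $a$ to $b$, of the maximum of $Q$ on the path. Since $Q>Q(a)$ on a small sphere about $a$, we have $Q(a)<c\leqslant\max_{[a,b]}Q$. Let $U$ be the component of $\{Q<c\}$ containing $a$. It is open, bounded and path connected, and $Q=c$ on $\partial U$. By the definition of $c$ and the inequality $Q(b)<c$, we have $b\notin\overline U$. No point of $\partial U$ is a local maximizer of $P$, so it suffices to find a stationary point there.

Suppose there is none. Given $y\in\partial U$, take $p,\varepsilon$ as in (2.2) for $Q$, and put $T(z)=z+\varepsilon(p-z)$. Choose an open ball $V\subset\{Q<c\}$ about $T(y)$, and an open ball $N_y$ about $y$ of radius less than $\varepsilon$ with $T(N_y)\subset V$. If $z\in N_y$ and $Q(z)\leqslant c$, the segment $(z,T(z)]$ lies in $\{Q<c\}$ and ends in $V$. Taking $z\in N_y\cap U$ shows that $V\subset U$. Consequently every such $z$ lies in $\overline U$.

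Thus $N=U\cup\bigcup_yN_y$ is a neighborhood of $\overline U$, and $Q>c$ on $N\setminus\overline U$. For small $\delta>0$, the compact set $\Sigma=\{x:\operatorname{dist}(x,U)=\delta\}$ lies in $N\setminus\overline U$ and meets every path from $a$ to $b$. Then $c\geqslant\min_\Sigma Q>c$, a contradiction. ∎

The last theorem obtains all the properties at once. Its finiteness assumption is used only for the hill, and is weaker than the one under which [1] discusses termination.

**Theorem 5.** *Suppose $F$ has finitely many global minimizers, $b$ is one of them, and $F(b)<F(a)$. Let $\Omega$ be convex, with interior containing every $x$ for which $u(x)\leqslant u(b)$ or $F(x)\leqslant\max_{[a,b]}F$. Suppose an admissible $K$ exists, as it does under Lemma 2 or Theorem 3. Then, for all sufficiently small $\rho$ and all $r$ with*

$$0<r+F(b)\leqslant[F(a)-F(b)]\,e^{-u(b)/\rho^2}, \tag{3.2}$$

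*the following hold.*

(i) *The point $a$ is a strict local maximizer of $P$, and $B\cap\Omega$ lies in the hill of $P$ at $a$.*

(ii) *$P$ has a minimizer or saddle point interior to $\Omega$, and every such point $\hat x$ satisfies $F(\hat x)<F(a)$.*

*Proof.* Take $K\rho^2\leqslant F(a)-F(b)$. By (3.2), inequality (2.5) is strict and $Q(b)<Q(a)$. Outside the interior of $\Omega$, both factors of $Q$ exceed their maxima on $[a,b]$. The point given by Theorem 4 is therefore interior to $\Omega$, and (ii) follows from (2.6).

In view of Theorem 1(i), only the hill remains. If $n=1$, then $B\cap\Omega$ is an interval on which $F\geqslant F(a)$, and Theorem 1(ii) applies. Let $n\geqslant2$. We show that the hill contains the compact set $E=\{y\in\Omega:F(y)\geqslant F(a)\}$, which contains $B\cap\Omega$. By Theorem 1(ii), the hill contains a ball about $a$ that does not depend on $r$ or $\rho$.

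Given $y\in E\setminus\{a\}$, choose $v\in\Omega$ so near the midpoint of $[a,y]$ that $(y-v)^T(v-a)>0$. Choose it also off the finitely many lines joining $a$ or $y$ to a global minimizer. Then $[a,v]\cup[v,y]$ contains no global minimizer. By continuity there is $\delta>0$ such that, for all $y'\in\Omega$ near $y$, we have $y'\neq v$ and

$$F\geqslant F(b)+\delta\ \text{ on }[a,v]\cup[v,y'],\qquad (y'-v)^T(v-a)\geqslant\delta\|y'-v\|.$$

In particular $r+F>\delta$ on both segments. As soon as $\rho^2\max\{K,L/(2\delta)\}\leqslant\delta$, the function $P$ strictly decreases from $a$ to $v$ by Lemma 1, and from $v$ to $y'$ by Theorem 2(ii). Finitely many of these neighborhoods, together with the ball about $a$, cover $E$. Hence one bound on $\rho$ suffices. ∎

## § 4. Conclusion

The main result of [1] and its estimates on segments all follow from the two-point inequality (2.4). The constants $D$ and $L$ enter the main theorem only by making $F+Ku$ radially nondecreasing. For an exact penalty function on a convex domain, a bound on second derivatives does the same.

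The statement about the whole basin has been proved for the parameters of Theorem 5, which is what the definition in [1] asks for. It is not claimed for every pair $(r,\rho)$ satisfying (2.5). The theorems establish the existence and location of $\hat x$, and do not assert that a particular numerical search will reach it.

## References

[1] R. P. Ge, The theory of filled function method for finding global minimizers of nonlinearly constrained minimization problems, *Journal of Computational Mathematics*, 5, 1987.

[2] R. P. Ge, A filled function method for finding a global minimizer of a function of several variables, *Mathematical Programming*, 46, 1990, 191–204.

[3] W. Wang, Y. Shang, Y. Zhang, Finding global minima with a filled function approach for non-smooth global optimization, *Discrete Dynamics in Nature and Society*, 2010, Article 843609.

[4] L. S. Zhang, C. K. Ng, D. Li, W. W. Tian, A new filled function method for global optimization, *Journal of Global Optimization*, 28, 2004, 17–43.

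[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[7] A. Ambrosetti, P. H. Rabinowitz, Dual variational methods in critical point theory and applications, *Journal of Functional Analysis*, 14, 1973, 349–381.

[8] K. C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, *Journal of Mathematical Analysis and Applications*, 80, 1981, 102–129.

[9] A. S. Lewis, C. H. J. Pang, Level set methods for finding critical points of mountain pass type, *Nonlinear Analysis*, 74, 2011; arXiv:0906.4466.
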